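# Exact Sample Exponents for Reinforcement Learning in POMDPs with General State Spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

Guarantees for reinforcement learning (RL) in partially observable Markov decision processes (POMDPs) usually assume an informative sensor or a stable filter. We show that randomness in the hidden dynamics suffices on its own, and we determine exactly how much it helps. To any set of transition laws we attach a number $q\in[0,1]$: the mass that no common finite measure can dominate. Our results are as follows. i) If $q<1$, then an exponential-in-time bound on the distance between two POMDPs improves to a polynomial one, simultaneously for all history-dependent policies. ii) With $A$ actions, discount factor $\gamma$, and general function approximation, the minimax number of episodes needed for accuracy $\varepsilon$ has the exact exponent
$$2+\frac{\log(A\gamma)}{\log(1/(\gamma q))}.$$
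It is polynomial in the horizon if and only if $q<1$, which is Doeblin's classical condition. Random actions and maximum likelihood attain this exponent. iii) For $q=0$ and Hölder-smooth continuous actions and observations, we obtain the minimax exponent without a model class. Neural state-space models with bounded drift and Gaussian noise have $q=0$. No result assumes observability, filter stability, mixing, or concentrability.

## 1 Introduction

An agent in a POMDP must act on its entire history. In the worst case, learning a good policy takes exponentially many episodes in the horizon (Krishnamurthy et al., 2016). A common remedy is to assume filter stability and keep only a window of recent history. Along these lines, Huang et al. (2026) prove $\widetilde O(N^{5/6})$ regret for policy mirror descent with a neural critic. They require finite spaces and a concentrability bound, and they leave continuous spaces open.

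Existing theory has two limitations:

1) Window methods pay exponentially in the window length. With continuous observations or actions, each step in the window must also be discretized (Kara et al., 2025).

2) Methods that avoid this cost typically assume that observations determine the hidden belief in a well-conditioned way (Liu et al., 2022; Uehara et al., 2022). This fails for a continuous state seen through a Gaussian sensor, because deconvolution is ill-posed.

This leads to the following question.

> **(Q)**: Which hidden dynamics allow sample-efficient RL with neural or other general function approximation, whatever the sensor, and at what rate?

There are two obstacles.

- **No finite dimension.** The hidden state may be unidentifiable, and beliefs span an infinite-dimensional space. Two models can agree exactly for many steps and disagree later.
- **No forgetting.** Errors can persist, and a policy can use the whole history to amplify them. Importance sampling loses a factor exponential in the horizon.

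We answer (Q) in three steps.

- **A transfer bound (Theorem 1).** Under Doeblin's condition, an error bound $\lambda^t\delta$ at every time $t$ implies an error bound $\mathrm{poly}(n)\,\delta^{\alpha-\theta}$ at time $n$, for any $\theta>0$. The exponent $\alpha$ is explicit and optimal.
- **The exact sample exponent (Theorems 2 and 3).** We prove matching upper and lower bounds for every set of transition laws.
- **Neural and nonparametric models (Corollary 1 and Theorem 4).** These results cover continuous states and observations, and Theorem 4 also covers continuous actions.

The results are statistical. We do not claim efficient algorithms for model fitting or planning.

## 2 Related Work

**1) Finite memory and mixing:** Window methods are analyzed by Kara and Yüksel (2023), Anjarlekar et al. (2025), Jordan and Kamgarpour (2026), and Huang et al. (2026). Tan and Xu (2026) study particle methods under a minorization condition and bounded observation densities.

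The closest rate to ours is due to Hu and Wager (2023). They evaluate one memoryless policy when the hidden chain contracts in total variation. With contraction coefficient $q$ and importance ratios at most $A$, their minimax sample exponent is $2+\log A/\log(1/q)$. Our exponent has this form as $\gamma\to1$. However, we optimize over all policies, and our $q$ can be zero for a chain that never mixes. They ask whether structure on the hidden state permits faster rates. In our episodic setting it does.

**2) Informative sensors and finite latent structure:** Observability conditions underlie the results of Liu et al. (2022), Uehara et al. (2022), and Golowich et al. (2023). Kwon et al. (2024) avoid them for latent MDPs with boundedly many contexts. Paz (1971) shows that finite automata that agree exactly on short words agree on all words. Sekhari et al. (2021) use the Cayley–Hamilton theorem to extrapolate the rewards of a stationary policy in a low-rank MDP. Theorem 1 is a robust extrapolation result that allows infinite rank and history-dependent policies.

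**3) Operator methods:** Isolating products that contain two bounded kernels is the classical proof that Doeblin's condition implies quasi-compactness (Yosida and Kakutani, 1941). We also use Peetre's $K$-functional (Bergh and Löfström, 1976). Bochi's inequalities (2003) and the generalized Berger–Wang formula (see Morris, 2012) are related results on operator products, though we do not use them. Our lower bound combines a combination lock with a disjointification argument in the style of Rosenthal (1970).

## 3 Problem Statement and Preliminaries

**1) POMDP model:** All spaces are standard Borel. A model $M$ consists of an initial law $\mathcal D$ and time-homogeneous kernels $P$ and $\Phi$. It starts from $s_0\sim\mathcal D$. At step $t\ge1$, a policy chooses $a_t\in\mathcal A$ from the observed history. Then $s_t\sim P(\cdot\mid s_{t-1},a_t)$ and $o_t\sim\Phi(\cdot\mid s_t)$. We call the laws $P(\cdot\mid s,a)$ the *rows* of $M$.

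The reward $r(a,o)\in[0,1]$ is known. An unknown but observed reward is modeled by appending a reward bit to the state and the observation. For $\gamma\in[1/2,1)$, put
$$H=\frac1{1-\gamma},\qquad V_M^\pi=\mathbb E\sum_{t\ge1}\gamma^{t-1}r(a_t,o_t).$$
The *suboptimality* of $\pi$ is $\sup_{\pi'}V_M^{\pi'}-V_M^\pi$. As in Huang et al. (2026), an episode ends with probability $1-\gamma$ after each step.

For a signed measure $x$, let $\|x\|$ be the total mass of $|x|$. Write $\mathrm{TV}(p,p')=\|p-p'\|/2$, and define
$$\Delta_t(M,M')=\sup_\pi \mathrm{TV}\big(\mathbb P^\pi_{M,t},\mathbb P^\pi_{M',t}\big),$$
where $\mathbb P^\pi_{M,t}$ is the law of the first $t$ actions and observations.

**2) Singular mass:** For a nonempty set $\mathcal P$ of probability laws on $\mathcal S$, define
$$q(\mathcal P)=\inf_{\mu,\;C\ge1}\ \sup_{p\in\mathcal P}\ (p-C\mu)_+(\mathcal S),$$
where $\mu$ ranges over probability laws. The condition $q(\mathcal P)<1$ is Doeblin's condition in one-step form (Doob, 1953): for some $\mu$ and $c>0$, $\mu(B)\le c$ implies $p(B)\le1-c$ for all $p\in\mathcal P$. It does not imply mixing.

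| Transition laws | Singular mass |
|---|---|
| Finite state space, or uniformly bounded densities with respect to some $\mu$ | $0$ |
| $s'=f(s,a)+\xi$ in $\mathbb R^k$, with $f$ bounded and $\xi$ having any density | $0$ |
| Minorization $p\ge\rho\mu$ | at most $1-\rho$ |
| All point masses on an infinite space | $1$ |

**3) Function approximation:** The learner is given a finite class $\mathcal M$ of POMDPs that contains the true model. Its members may have arbitrary initial laws and observation kernels. Infinite classes are handled by a net, as in Corollary 1.

## 4 Theory and Algorithm Design

### 4.1 A Transfer Bound from Short to Long Horizons

**Assumption 1 (Process noise).** There are $C\ge1$, $q\in[0,1)$, and a probability law $\mu$ such that $(P(\cdot\mid s,a)-C\mu)_+(\mathcal S)\le q$ for all $(s,a)$.

**Assumption 2 (Actions).** The space $(\mathcal A,\varrho)$ is a compact metric space, and $\|P(\cdot\mid s,a)-P(\cdot\mid s,a')\|\le\varrho(a,a')$ for all $s,a,a'$.

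Assumption 2 is automatic for finite $\mathcal A$. For $\lambda\ge1$, put
$$\alpha(\lambda,q)=\frac{\log(1/q)}{\log(\lambda/q)},\qquad \alpha(\lambda,0)=1 .$$

**Theorem 1 (Transfer bound).** *Let $\lambda\ge1$ and $0<\theta<\alpha(\lambda,q)$. There are constants $D,K$, depending only on $(C,q,\lambda,\theta,\mathcal A,\varrho)$, with the following property. If $M$ and $M'$ satisfy Assumptions 1 and 2, $\delta>0$, and*
$$\Delta_t(M,M')\le\lambda^t\delta\quad\text{for all }t\ge1,$$
*then*
$$\Delta_n(M,M')\le D\,n^K\,\delta^{\alpha(\lambda,q)-\theta}\quad\text{for all }n\ge1.$$

The two models may have different hidden spaces and different reference laws $\mu$. The constants do not depend on the observation space. The proof is in Appendix A.

The exponent cannot be improved. For $q>0$, consider a counter that advances with probability $q$ and otherwise falls into a sink. Let two models differ only in the symbol emitted at position $m$. The hypothesis holds with $\delta=(q/\lambda)^m$, while $\Delta_m=q^m=\delta^{\alpha(\lambda,q)}$.

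The proof ranks signed measures by their visibility in short experiments. A compactness argument divides all scales of visibility into boundedly many ranges. Within one range, $m$ steps can raise visibility by about $\lambda^m$, but only on a part of relative mass about $q^m$. Moving between ranges costs a factor $O(n)$.

### 4.2 Algorithm Design

By Theorem 1, a model that predicts random play accurately also evaluates every policy accurately. This suggests the following algorithm.

> **Algorithm 1: Explore, Fit, and Plan**
> 1. Collect $N$ episodes with independent uniform actions.
> 2. Choose a maximum-likelihood model $\widehat M\in\mathcal M$.
> 3. Return any policy that is $\varepsilon/2$-optimal in $\widehat M$.

### 4.3 Sample Complexity and Regret Analysis

**1) General function approximation:** Let $|\mathcal A|=A\ge2$ and $q=q(\mathcal P)$. Define
$$e^*=2+\frac{\log(A\gamma)}{\log(1/(\gamma q))},$$
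with $e^*=2$ when $q=0$.

**Theorem 2 (Upper bound).** *Suppose $q<1$, and let $\theta>0$. There are $D,K$, depending only on $(\mathcal P,A,\theta)$, such that the following holds. For every class $\mathcal M$ with rows in $\mathcal P$ and all $\varepsilon,\zeta\in(0,1)$, Algorithm 1 returns an $\varepsilon$-optimal policy with probability at least $1-\zeta$ whenever*
$$N\ge D\,H^K\,\varepsilon^{-e^*-\theta}\log(|\mathcal M|/\zeta).$$
*For $q=1$, the same holds with constants that also depend on $\gamma$.*

**Theorem 3 (Lower bound).** *Fix any $\mathcal P$, $A$, and $\gamma$. The following bounds hold for all learners, including adaptive ones, on classes with rows in $\mathcal P$ and binary observations.*

*(a) For every $\theta>0$ and all sufficiently small $\varepsilon$, there is a class with $\log|\mathcal M|=O(\log(1/\varepsilon))$ on which expected suboptimality $\varepsilon$ requires at least $\varepsilon^{-e^*+\theta}$ episodes.*

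*(b) If $q=1$, there is a class with $\log|\mathcal M|\le H\log A$ on which expected suboptimality $1/100$ requires at least $A^{\lfloor H\rfloor}/4$ episodes.*

The proofs are in Appendices B and C. The two theorems place every set of transition laws in one of three regimes:

- **$q=0$.** The accuracy exponent is 2, as for estimating the bias of a coin. The horizon dependence is polynomial.
- **$0<q<1$.** The horizon dependence is still polynomial. The accuracy exponent increases to $2+\log A/\log(1/q)$ as $\gamma\to1$.
- **$q=1$.** Exponentially many episodes in $H$ are necessary.

Thus Doeblin's condition is the weakest condition on the set of rows that guarantees polynomial sample complexity. An informative sensor can still make a particular problem with $q=1$ easy.

**2) Neural models:** Let $s_0=0\in\mathbb R^k$, let $\mathcal A$ be finite, and consider
$$s_t=f_\omega(s_{t-1},a_t)+\xi_t,\qquad o_t=g_\omega(s_t)+\xi_t',$$
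with independent standard Gaussian noises and weights $\omega\in[-1,1]^{\mathsf p}$. Assume that $f_\omega$ takes values in $[-R_0,R_0]^k$. Assume also that both networks are $\Gamma(1+|s|)$-Lipschitz in $\omega$. For ReLU networks, $\log\Gamma$ is of order depth times log-width.

**Corollary 1 (Neural state-space models).** *For every $\theta>0$, Algorithm 1 run on a grid of weights learns an $\varepsilon$-optimal policy, with high probability, from $\widetilde O(\mathsf p H^K\varepsilon^{-2-\theta})$ episodes. Exploring and then committing gives expected regret $\widetilde O(H^K\mathsf p^{1/3}N^{2/3+\theta})$ over $N$ episodes. The exponent $K$ and the implicit constants depend only on $(k,R_0,A,\theta)$.*

Here regret is the sum of the true suboptimalities of the policies played, and $\widetilde O$ hides logarithms, including $\log\Gamma$. The sensor $g_\omega$ need not be injective.

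**3) Learning without a model class:** Now suppose the learner knows only $\mathcal P$ and that one of the following holds.

- **(F)** The sets $\mathcal A$ and $\mathcal O$ are finite.
- **(H)** $\mathcal A=[0,1]^{d_A}$ and $\mathcal O=[0,1]^{d_O}$, with the maximum norm. The sensor has a density $\phi\le\Gamma$, where $\Gamma\ge2$. For some $\beta\in(0,1]$,
$$\|P(\cdot\mid s,a)-P(\cdot\mid s,a')\|\le\Gamma|a-a'|^\beta,\qquad |\phi(o\mid s)-\phi(o'\mid s)|\le\Gamma|o-o'|^\beta .$$

Put $d=\max(d_A,d_O)$. No smoothness in the hidden state is assumed.

**Theorem 4 (Nonparametric rates).** *Suppose $q(\mathcal P)<1$. From $N\ge2$ random episodes, a learner achieves suboptimality at most $DH^KN^{-\sigma}$ with probability at least $1-1/N$, where $D$, $K$, and $\sigma>0$ do not depend on $\gamma$ or $N$.*

*If $q(\mathcal P)=0$, every $\sigma<1/2$ is attainable under (F), and every $\sigma<\beta/(2\beta+d)$ is attainable under (H). No larger exponent than these thresholds is attainable when $\mathcal P$ contains all laws on some six points and $|\mathcal A|,|\mathcal O|\ge2$.*

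For $q=0$, neither the hidden dimension nor the length of the history enters the exponent. The proof is in Appendix D.

## 5 Conclusion

The singular mass of the transition laws determines whether POMDPs with arbitrary sensors are polynomially learnable, and it gives the exact accuracy exponent. Only that exponent is claimed to be sharp. The constants $D$ and $K$ from our proof are very large, and they grow with $C$ and $1/\theta$. The best horizon exponent, the optimal regret, and efficient computation are not settled here.

# Appendix

## A Proof of the Transfer Bound

### A.1 Preliminaries

**Reduction to finite observations.** Coarsening the observations by a finite partition preserves both assumptions and does not increase $\Delta_t$. Our constants will not depend on the partition. It therefore suffices to show that $\Delta_n$ is the supremum of its coarsened versions.

By convexity of TV, we may take $\pi$ deterministic, so that the trajectory is a function of the observations. Rounding its actions to a finite $\tau$-net changes the law of $o_{1:n}$ by at most $n\tau$. Hence we may assume that $\pi$ uses finitely many actions.

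For a fixed action sequence $a$, let $F_a$ be half the difference of the two laws of $o_{1:n}$. The distance under $\pi$ equals
$$\sum_a\int\chi_a(o)\prod_{t\le n}\pi(a_t\mid a_{<t},o_{<t})\,F_a(do)$$
for some functions $|\chi_a|\le1$. Take increasing finite partitions that generate the $\sigma$-field of $\mathcal O$. Under the average of the finitely many fixed-action laws, condition $\chi_a$ on the cells of $o_{1:n}$, and condition the $t$-th policy factor on the cells of $o_{<t}$. This gives a test and a policy for the coarsened models. The integral converges by martingale convergence, which proves the claim.

**One model.** From now on $\mathcal O$ is finite. The disjoint union of $M$ and $M'$ satisfies Assumption 1 with reference law $(\mu+\mu')/2$ and constant $2C$. Rename these $\mu$ and $C$, and put $x_0=(\mathcal D-\mathcal D')/2$. By continuity of $\alpha$, we may assume $q>0$.

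**Words and plans.** For a letter $u=(a,o)$, define
$$T_u(s,ds')=P(ds'\mid s,a)\Phi(o\mid s').$$
For a word $h=u_1\cdots u_t$, let $T_h=T_{u_1}\cdots T_{u_t}$. Kernels act on measures from the right. A *plan* of depth $t$ is a deterministic policy for $t$ steps. We identify it with its set $\Pi$ of words, one for each observation sequence.

For $\Lambda>\lambda$, define seminorms on finite signed measures by
$$Z_t(x)=\sup_{\Pi\text{ of depth }t}\ \sum_{h\in\Pi}|xT_h(\mathcal S)|,\qquad W(x)=\sum_{t\ge0}\Lambda^{-t}Z_t(x).$$
We have $Z_t\le Z_{t+1}\le\|\cdot\|$ and $\sum_oZ_t(xT_{a,o})\le Z_{t+1}(x)$. Also,
$$Z_t(x_0)=\Delta_t,\qquad \|x_0\|=1,\qquad W(x_0)\le\frac{\Lambda}{\Lambda-\lambda}\,\delta. \tag{1}$$

**Families and blocks.** A *family* $\mathbf x=(x_i)$ is a finite indexed collection of signed measures. Seminorms extend to families by summation. Fix $m\ge2$. A *block* $E$ assigns a plan $\Pi_i$ of depth $m$ to each index, and maps $\mathbf x$ to $(x_iT_h)_{i,\,h\in\Pi_i}$. This map is linear, and
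$$\|E\mathbf x\|\le\|\mathbf x\|,\qquad W(E\mathbf x)\le\Lambda^mW(\mathbf x),\qquad Z_{nm}(\mathbf x)=\sup_{E_1,\dots,E_n}Z_0(E_n\cdots E_1\mathbf x). \tag{2}$$

### A.2 A Compactness Lemma

The next lemma provides a single family of bounded mass on which any two seminorms can be compared.

**Lemma 1.** *Let $\eta=(m+2)q^{m-1}$. There is a family $\mathbf d$ with $\|\mathbf d\|\le\kappa$, where $\kappa$ depends only on $(C,q,m,\mathcal A,\varrho)$, such that*
$$U'(E\mathbf x)-U(E\mathbf x)\le\big(2\eta+U'(\mathbf d)-U(\mathbf d)\big)\|\mathbf x\|$$
*for all seminorms $U\le U'\le\|\cdot\|$, all families $\mathbf x$, and all blocks $E$.*

*Proof.* By homogeneity and summation, it suffices to treat one measure $x$ with $\|x\|=1$ and one plan $\Pi$. Put $\tau=q^{m-1}/(3m^3C^2)$. Round the actions of $\Pi$ to a fixed finite $\tau$-net $\mathcal A_\tau$. By telescoping, this changes $Ex$ by at most $m\tau$ in norm. All words below use actions in $\mathcal A_\tau$.

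**Step 1. Expansion.** Split each row into $P\wedge C\mu$ and a remainder of mass at most $q$. The first part has a jointly measurable density $p(s'\mid s,a)\le C$. This splits $T_u=R_u+S_u$ into a regular and a singular part. For a word $g=u_1\cdots u_l$ with $2\le l\le m$, put
$$G_g=\sum_{k=2}^l R_{u_1}S_{u_2\cdots u_{k-1}}R_{u_k}T_{u_{k+1}\cdots u_l}.$$
Sorting products by their first two regular factors gives, for $h=u_1\cdots u_m$,
$$T_h=\Big(S_h+\sum_{i=1}^mS_{h_{<i}}R_{u_i}S_{h_{>i}}\Big)+\sum_{i=1}^{m-1}S_{h_{<i}}G_{h_{\ge i}}. \tag{3}$$
Applied to $x$ and summed in norm over $h\in\Pi$, the bracket contributes at most $(m+1)q^{m-1}$.

**Step 2. A finite net for each word.** Define
$$\nu(g)=\int\mu(ds)\,\Phi(o_1\mid s)\,T_{g_{>1}}(s,\mathcal S),\qquad \bar\nu(g)=\sum_{k=2}^l\nu(g_{<k})\,\nu(g_{\ge k}).$$
The numbers $\nu(g)$ sum to one over any plan.

We claim that there is a finite set $\mathcal V(g)$ of signed measures of norm at most $C^2$, with size bounded in terms of $(C,\tau,m)$, such that
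$$\min_{v\in\mathcal V(g)}\|x'G_g-\bar\nu(g)v\|\le\tau\bar\nu(g)\qquad\text{whenever }\|x'\|\le1. \tag{4}$$

Consider the $k$-th term of $x'G_g$. It vanishes if $\nu(g_{<k})\nu(g_{\ge k})=0$. Otherwise define probability laws
$$\xi=\frac{(\Phi(o_1\mid\cdot)\mu)\,T_{u_2\cdots u_{k-1}}}{\nu(g_{<k})},\qquad \xi'(ds')=\frac{\mu(ds')\,\Phi(o_k\mid s')\,T_{g_{>k}}(s',\mathcal S)}{\nu(g_{\ge k})}.$$
Since $p\le C$, we have $x'R_{u_1}S_{u_2\cdots u_{k-1}}=\nu(g_{<k})f\xi$ for some function $|f|\le C$. The term therefore equals $\nu(g_{<k})\,\mathcal L\mathcal If$, where
$$\mathcal If(s')=\int f(s)\,p(s'\mid s,a_k)\,\xi(ds),\qquad \mathcal L\psi=(\psi\,\Phi(o_k\mid\cdot)\mu)\,T_{g_{>k}}.$$
These maps satisfy $|\mathcal If|\le C^2$ and $\|\mathcal L\psi\|\le\nu(g_{\ge k})\|\psi\|_{L^2(\xi')}$.

The operator $\mathcal I:L^2(\xi)\to L^2(\xi')$ has Hilbert–Schmidt norm at most $C$. Hence, for each integer $\ell\ge1$, the set $\{\mathcal If:|f|\le C\}$ lies within $C^2/\sqrt\ell$ of a ball of radius $C^2$ and dimension at most $\ell$. It thus contains a $\tau$-net of size bounded in terms of $C$ and $\tau$. Apply $\nu(g_{<k})\mathcal L$ to this net, sum over $k$, and divide by $\bar\nu(g)$. This proves (4). If $\bar\nu(g)=0$, take $\mathcal V(g)=\{0\}$.

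**Step 3. Rounding the coefficients.** Put $c_i(h)=\|xS_{h_{<i}}\|\,\bar\nu(h_{\ge i})$. Summing over observations from last to first gives
$$\sum_{h\in\Pi}\sum_{i<m}c_i(h)\le m^2.$$
By (4), the last sum in (3), applied to $x$, can be replaced by $\sum_ic_i(h)v_i$ with $v_i\in\mathcal V(h_{\ge i})$. The total error over $\Pi$ is at most $m^2\tau$.

For each $h$, let $i_0$ maximize $\tau^ic_i(h)$, and write $c(h)=c_{i_0}(h)$. Then
$$c_i(h)\le\tau c(h)\quad(i<i_0),\qquad c_i(h)\le\tau^{-m}c(h)\quad(i\ge i_0).$$
Delete the terms with $i<i_0$, and round the other coefficients down to multiples of $\tau c(h)$. This costs at most $mC^2\tau c(h)$ for each $h$, and at most $m^3C^2\tau$ in total.

The result has the form $c(h)v(h)$ with $v(h)\in\mathcal V'(h_{\ge i_0})$, where
$$\mathcal V'(g)=\Big\{\sum_{i<|g|}t_iv_i:\ v_i\in\mathcal V(g_{\ge i}),\ t_i\in\tau\mathbb Z\cap[0,\tau^{-m}]\Big\}.$$
Adding all the errors shows that $Ex$ is within
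$$(m+1)q^{m-1}+(m+m^2+m^3C^2)\tau\le\eta$$
of the family $(c(h)v(h))_{h\in\Pi}$.

**Step 4. The family $\mathbf d$.** Let $\mathbf d$ consist of the measures $\bar\nu(g)v$, over all words with $2\le|g|\le m$ and all $v\in\mathcal V'(g)$. It does not depend on $x$ or $\Pi$. We have $\sum_g\bar\nu(g)\le m^2|\mathcal A_\tau|^m$. The size of $\mathcal V'(g)$ and the norms of its members are bounded in terms of $(C,\tau,m)$. This gives $\|\mathbf d\|\le\kappa$.

Fix $g$, and let $i=m-|g|+1$. Distinct words of $\Pi$ that end in $g$ have distinct prefixes, so
$$\sum_{h\in\Pi:\ h_{\ge i}=g}c_i(h)\le\bar\nu(g).$$
The function $U'-U$ is nonnegative and positively homogeneous. Therefore
$$\sum_{h\in\Pi}(U'-U)(c(h)v(h))\le(U'-U)(\mathbf d).$$
It is also 2-Lipschitz in $\|\cdot\|$, so Step 3 completes the proof. ∎

### A.3 Proof of Theorem 1

Assume $\delta\le1$, since otherwise the claim is trivial. Take $m$ large enough that $\rho:=8\eta\le1/4$, and put $b=2\Lambda^m/\rho$. For integers $j\ge0$, define
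$$\|\mathbf x\|_j=\max\{\|\mathbf x\|,\ b^jW(\mathbf x)\},\qquad U_j(x)=\inf_{x=y+z}\big(\|z\|+b^jW(y)\big).$$
The $U_j$ are seminorms with $U_j\le U_{j+1}\le\|\cdot\|$ and $U_j\le b^jW$. Hence $U_j(\mathbf d)$ is nondecreasing and lies in $[0,\kappa]$. Call an interval $[j,j']$ a *gap* if $U_{j'}(\mathbf d)-U_j(\mathbf d)\le\eta$.

Fix $n$. Let $F_j$ be the least number that is at least $b^{-j}$ and satisfies $Z_{nm}(\mathbf x)\le F_j\|\mathbf x\|_j$ for all families. Then $F_0=1$, and $F_j$ is nonincreasing.

**Step 1. One block inside a gap.** Let $[j,j']$ be a gap, let $j<i\le j'$, and suppose $\|\mathbf x\|_i\le1$. By (2),
$$U_j(E\mathbf x)\le b^{j-i}\Lambda^m\le\rho/2.$$
Lemma 1 gives $U_{j'}(E\mathbf x)\le\rho/2+3\eta<\rho$. Thus $E\mathbf x=\mathbf y+\mathbf z$ with $\|\mathbf z\|\le\rho$ and $W(\mathbf y)\le\rho b^{-j'}$. By the triangle inequality,
$$W(\mathbf z)\le\Lambda^mb^{-i}+\rho b^{-j'}\le2\Lambda^mb^{-i}=\rho b^{-(i-1)}.$$
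We have obtained a splitting
$$E\mathbf x=\mathbf y+\mathbf z,\qquad W(\mathbf y)\le\rho b^{-j'},\qquad\|\mathbf z\|_{i-1}\le\rho. \tag{5}$$

**Step 2. Crossing a gap.** We show that every gap of length $k=j'-j$ satisfies
$$F_{j'}\le6n\rho^kF_j. \tag{6}$$
If $3n\rho^k>1$, this follows from monotonicity. So assume $3n\rho^k\le1$, which forces $k\ge1$.

Fix $\mathbf x$ with $\|\mathbf x\|_{j'}\le1$, and fix blocks $E_1,\dots,E_n$. We construct families $\mathbf x_t=\sum_{i=0}^{k-1}\mathbf x_{t,i}$ and $\mathbf e_t$ such that
$$E_t\mathbf x_{t-1}=\mathbf x_t+\mathbf e_t,\qquad\|\mathbf x_{t,i}\|_{j'-i}\le3\rho^i,\qquad\|\mathbf e_t\|_j\le3\rho^k. \tag{7}$$
Start with $\mathbf x_{0,0}=\mathbf x$ and all other pieces zero. Given the pieces at time $t-1$, apply (5), suitably rescaled, to write $E_t\mathbf x_{t-1,i}=\mathbf y_i+\mathbf z_i$. Set
$$\mathbf x_{t,0}=\sum_{i<k}\mathbf y_i,\qquad\mathbf x_{t,i}=\mathbf z_{i-1}\ \ (1\le i<k),\qquad\mathbf e_t=\mathbf z_{k-1}.$$

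All claims in (7) follow directly from (5), except the bound on $\mathbf x_{t,0}$. For that piece,
$$W(\mathbf x_{t,0})\le3b^{-j'}\sum_{i\ge1}\rho^i\le b^{-j'}.$$
Blocks do not increase $\|\cdot\|$, so $\|\mathbf x_t\|\le1+3t\rho^k\le2$. Consequently,
$$\|\mathbf x_{t,0}\|\le\|\mathbf x_t\|+3\sum_{i\ge1}\rho^i\le3.$$
This completes the induction.

Unrolling (7) gives
$$E_n\cdots E_1\mathbf x=\mathbf x_n+\sum_{t=1}^nE_n\cdots E_{t+1}\mathbf e_t.$$
The $t$-th summand has $Z_0$-seminorm at most $Z_{nm}(\mathbf e_t)\le3\rho^kF_j$. Since $\rho b\ge2$, we also have
$$Z_0(\mathbf x_n)\le W(\mathbf x_n)\le3b^{-j'}\sum_{i<k}(\rho b)^i\le3\rho^kb^{-j}\le3\rho^kF_j.$$
By (2), $Z_{nm}(\mathbf x)\le6n\rho^kF_j$. Finally, $b^{-j'}\le\rho^kF_j$, so (6) follows.

**Step 3. Counting the gaps.** Choose $J\ge0$ with $b^{-J-1}<\delta\le b^{-J}$. Starting at $j=0$, take the longest gap $[j,j']$ inside $[0,J]$. If $j'<J$, restart at $j'+1$. Each restart raises $U_j(\mathbf d)$ by more than $\eta$, so there are at most $\kappa/\eta$ restarts. Using (6) on each gap and monotonicity between gaps gives
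$$F_J\le(6n/\rho)^{1+\kappa/\eta}\rho^J.$$

**Step 4. The exponent.** Put $\alpha'=\log(1/\rho)/\log b$. Then $\rho^{J+1}\le\delta^{\alpha'}$. By (1),
$$\Delta_n\le Z_{nm}(x_0)\le\frac{\Lambda}{\Lambda-\lambda}\,(6n/\rho)^{1+\kappa/\eta}\,\rho^{-1}\delta^{\alpha'}.$$
As $m\to\infty$, we have $\alpha'\to\log(1/q)/\log(\Lambda/q)$. Choose $\Lambda$ close to $\lambda$, and then $m$ large, so that $\alpha'\ge\alpha(\lambda,q)-\theta$. ∎

## B Proof of the Upper Bounds

### B.1 Proof of Theorem 2

**Step 1. Estimation.** Let $Q_M$ be the law of a random episode, and write $\mathsf h^2(Q,Q')=\int(\sqrt{dQ}-\sqrt{dQ'})^2$. Apply Markov's inequality to the square root of the likelihood ratio. A fixed $M'$ has likelihood at least that of the true $M$ with probability at most $\exp(-N\mathsf h^2(Q_M,Q_{M'})/2)$. Thus, with probability at least $1-\zeta$,
$$\mathsf h(Q_M,Q_{\widehat M})\le\delta:=\sqrt{2\log(|\mathcal M|/\zeta)/N}.$$

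An episode reaches step $t$ with probability $\gamma^{t-1}$. The $t$-step law of any policy has density at most $A^t$ relative to uniform play, and this density is the same in both models. Since $\mathrm{TV}\le\mathsf h$,
$$\gamma^t\Delta_t(M,\widehat M)\le(A\gamma)^{t/2}\delta. \tag{8}$$

**Step 2. Absorbing the discount.** Fix a small $\upsilon$ with $1/\upsilon$ an integer and $q+\upsilon<1$. All models satisfy Assumption 1 with parameters $(C,q+\upsilon)$, for some $C=C(\mathcal P,\upsilon)$.

Modify both models so that, with probability $1-\gamma$, each transition enters a new absorbing state that emits a new symbol. The modified models satisfy Assumption 1 with parameters $(2C,\gamma(q+\upsilon))$. Their distances $\Delta_t^\dagger$ satisfy
$$\gamma^t\Delta_t\le\Delta_t^\dagger\le\sum_{l\le t}\gamma^l\Delta_l\le t(A\gamma)^{t/2}\delta,$$
by (8) and $A\gamma\ge1$.

Round $\gamma$ up to a multiple $\gamma'$ of $\upsilon$, and put $\lambda=(1+\upsilon)\sqrt{A\gamma'}$. Then $\Delta_t^\dagger\le\lambda^t\delta/\upsilon$. Theorem 1 gives
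$$\gamma^n\Delta_n\le Dn^K\delta^{\alpha_\upsilon},\qquad\alpha_\upsilon=\alpha\big(\lambda,\gamma'(q+\upsilon)\big)-\upsilon.$$
Only finitely many values of $\gamma'$ occur, so $D$ and $K$ can be chosen independent of $\gamma$.

**Step 3. Values.** We also have $\gamma^n\Delta_n\le\gamma^n$. A weighted geometric mean of the two bounds gives
$$\sup_\pi|V_M^\pi-V_{\widehat M}^\pi|\le2\sum_{n\ge1}\gamma^{\upsilon n}\big(Dn^K\delta^{\alpha_\upsilon}\big)^{1-\upsilon}\le D'H^{K+1}\delta^{(1-\upsilon)\alpha_\upsilon}.$$
As $\upsilon\to0$, the last exponent tends to $\alpha(\sqrt{A\gamma},\gamma q)=2/e^*$, uniformly in $\gamma$. This limit is at least $\alpha(\sqrt A,q)>0$. For small enough $\upsilon$, the stated sample size therefore makes the value error at most $\varepsilon/4$. The returned policy is then $\varepsilon$-optimal.

If $q=1$, the modified models still satisfy Assumption 1 with parameters $(1,\gamma)$. Apply the same argument at that fixed $\gamma$, without rounding. ∎

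### B.2 Proof of Corollary 1

The pointwise supremum of the transition densities has integral at most $(1+R_0)^k$. Hence $q=0$.

Since $\mathbb E|s_t|^2\le k(1+R_0^2)$, the Gaussian formula and the chain rule give
$$\mathrm{KL}(Q_\omega\|Q_{\omega'})=O(H\Gamma^2\|\omega-\omega'\|^2).$$
By Pinsker's inequality, a grid of log-size $\widetilde O(\mathsf p)$ contains a model $M_0$ with $\mathrm{TV}(Q_M,Q_{M_0})\le\zeta/N$. The data can be coupled to data from $M_0$ except with probability $\zeta$. Also, $\mathsf h^2(Q_M,Q_{M_0})\le2\zeta/N$. Step 1 above therefore holds with $\delta^2=\widetilde O(\mathsf p/N)$ and failure probability $2\zeta$. The other steps are unchanged.

The regret bound is trivial if $\mathsf p>N$. Otherwise explore for $N_0=\lceil\mathsf p^{1/3}N^{2/3}\rceil$ episodes with $\zeta=1/N$, and then commit. The expected regret is at most
$$HN_0+2H+N\cdot\widetilde O\big(H^K(\mathsf p/N_0)^{1/(2+\theta)}\big),$$
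which gives the claim. ∎

## C Proof of the Lower Bound

If $q=0$, let all rows equal one member of $\mathcal P$. Let the observations be independent bits with mean $1/2\pm4\varepsilon$, and reward correct guesses of the next bit. A wrong first guess costs $8\varepsilon$. The two data laws have divergence $O(NH\varepsilon^2)$, so Pinsker's inequality proves (a). Now suppose $q>0$, and fix $0<q'<q$.

**Step 1. Nearly disjoint rows.** Let $m\ge1$ and $\tau>0$. We find $p_i\in\mathcal P$ and disjoint sets $B_i$, for $i\in\{\dagger,0,\dots,m\}$, such that
$$p_i(B_i)\ge q',\qquad\sum_{i\ne i'}p_i(B_{i'})\le\tau. \tag{9}$$
Choose $q''\in(q',q)$ and a large integer $n$, and put $\tau'=(q''-q')/n$. Start with any $p_1$ and $B_1'=\mathcal S$. By the definition of $q$, we can successively choose $p_i$ and $B_i'$ for $2\le i\le n$ with
$$p_i(B_i')-\frac1{\tau'}\sum_{i'<i}p_{i'}(B_i')>q''.$$
In particular, $p_{i'}(B_i')\le\tau'$ for $i'<i$.

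The sets $B_i=B_i'\setminus\bigcup_{i'>i}B_{i'}'$ are disjoint and satisfy $p_i(B_i)\ge q'$. By disjointness, $\sum_{i\ne i'}p_i(B_{i'})\le n$. On a random subset of $m+2$ indices, this sum has expectation at most $(m+2)^2/(n-1)$. Taking $n$ large and relabeling proves (9).

**Step 2. The lock.** For $w\in\mathcal A^m$, the model $M_w$ starts at a fixed point of $B_0$. For $1\le i\le m$, action $w_i$ taken in $B_{i-1}$ draws the next state from $p_i$. All other state–action pairs use $p_\dagger$.

Put $\varepsilon_0=(q')^m/4$. The observation, which is also the reward, is a bit with mean
$$\frac12+\frac{\varepsilon_0\,\mathbf 1_{B_m}(s)}{\prod_{i=1}^mp_i(B_i)}\le\frac34 .$$

Consider the ideal process in which a draw from $p_i$ that misses $B_i$ is treated as lying in $B_\dagger$. By (9), it can be coupled to $M_w$ with failure probability at most $\tau$ per step. The data laws then differ by at most $NH\tau$, and values differ by at most $H^2\tau$. Since $\tau$ is arbitrary, it suffices to analyze the ideal process. In that process all bits are independent and fair, except that $o_m$ has mean $1/2+\varepsilon_0$ when $a_{1:m}=w$.

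**Step 3. Testing.** Let $\mathbb P_0$ denote the experiment in which all bits are fair. Let $n_w$ count the episodes that reach step $m$ and begin with $w$. Then
$$\sum_w\mathbb E_0n_w\le N\gamma^{m-1},\qquad\mathrm{KL}(\mathbb P_0\|\mathbb P_w)\le4\varepsilon_0^2\,\mathbb E_0n_w.$$
Let $\widehat\pi(w)$ be the probability that the returned policy begins with $w$ when fed fair bits. These probabilities sum to one. Pinsker's and Jensen's inequalities give
$$A^{-m}\sum_w\mathbb E_w\widehat\pi(w)\le A^{-m}+\sqrt{2\varepsilon_0^2N\gamma^{m-1}A^{-m}}.$$
The right side is at most $3/4$ whenever
$$N\le\frac14\Big(\frac{A}{\gamma(q')^2}\Big)^m. \tag{10}$$
The suboptimality in model $w$ equals $\gamma^{m-1}\varepsilon_0(1-\widehat\pi(w))$. Under (10), its expectation is therefore strictly larger than $(\gamma q')^m/16$ for some $w$.

**Step 4. Choosing $m$.** For (a), take the largest $m$ with $(\gamma q')^m\ge16\varepsilon$. Up to a constant, the right side of (10) is $1/\varepsilon$ raised to the power
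$$\frac{\log(A/(\gamma(q')^2))}{\log(1/(\gamma q'))}=2+\frac{\log(A\gamma)}{\log(1/(\gamma q'))}.$$
This tends to $e^*$ as $q'\uparrow q$, and $\log|\mathcal M|=m\log A$.

For (b), take $m=\lfloor H\rfloor$ and $q'$ close to one. Since $\gamma^m\ge1/4$, the expected suboptimality exceeds $1/100$. ∎

## D Proof of the Nonparametric Rates

### D.1 Upper Bounds

The learner fixes a finite collection $\mathcal E$ of episode events and sets $\iota=\log(2N|\mathcal E|)$. Let $\widehat Q$ be the empirical episode law. The learner chooses any model $\widehat M$ that satisfies the hypotheses of Theorem 4 and
$$|Q_{\widehat M}(B)-\widehat Q(B)|\le\sqrt{2Q_{\widehat M}(B)\iota/N}+\iota/N\qquad(B\in\mathcal E). \tag{11}$$
It returns a policy that is $1/N$-optimal in $\widehat M$. By Bernstein's inequality, the true model satisfies (11) with probability at least $1-1/N$. We work on this event. By enlarging $D$, we may assume that $N$ is large.

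**Case (F).** Use the events that an episode begins with a given word of length $t\le\lceil\log_2N\rceil$. Then $\iota=O(\log N)$. Since $\gamma^{t-1}\ge2^{-t}$, (11) gives
$$\Delta_t\le(2|\mathcal A||\mathcal O|)^t\cdot5\iota N^{-1/2}. \tag{12}$$
For larger $t$, the right side exceeds one, so (12) holds for all $t$.

**Case (H).** We use a hyperbolic-cross expansion (Smolyak, 1963). The density of $o_{1:t}$ under actions $a_{1:t}$ is
$$f_t=\mathcal D\,P_{a_1}\phi_{o_1}\cdots P_{a_t}\phi_{o_t}\mathbf 1,$$
where $\phi_o$ is multiplication by $\phi(o\mid\cdot)$. Each of the $2t$ operators depends on its own variable. Each has norm at most $\Gamma$ and is $\beta$-Hölder with constant $\Gamma$.

Let $\mathsf E_j$ average one variable over dyadic cubes of side $2^{-j}$. Put $\nabla_0=\mathsf E_0$ and $\nabla_j=\mathsf E_j-\mathsf E_{j-1}$. For $\mathbf j\in\mathbb Z_{\ge0}^{2t}$, define $\mathsf E_{\mathbf j}$ and $\nabla_{\mathbf j}$ as tensor products, and let $|\mathbf j|$ be the sum of the entries. Applying $\nabla_j$ to one factor leaves norm at most $2\Gamma2^{-\beta j}$. Therefore
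$$f_t=\sum_{\mathbf j}\nabla_{\mathbf j}f_t,\qquad\|\nabla_{\mathbf j}f_t\|_\infty\le(2\Gamma)^{2t}2^{-\beta|\mathbf j|}. \tag{13}$$

Put $J=\lfloor\log_2N/(2\beta+d)\rfloor$. Use the events that an episode reaches step $t\le J$ and its first $t$ steps lie in a given dyadic box of level $\mathbf j$, with $|\mathbf j|\le J$. There are at most $J2^{(3+d)J}$ such events, so $\iota=O(\log N)$.

Each box has volume $v\ge2^{-dJ}$, so $Nv\ge2^{2\beta J}$. Its event has probability $\gamma^{t-1}v\,\mathsf E_{\mathbf j}f_t\le v\Gamma^t$. Hence (11) gives
$$\|\mathsf E_{\mathbf j}(f_t-\widehat f_t)\|_\infty\le5\iota(2\Gamma)^t2^{-\beta J}\qquad(|\mathbf j|\le J).$$
Each $\nabla_{\mathbf j}$ is a signed sum of at most $4^t$ averages of level at most $\mathbf j$. Using (13) for $|\mathbf j|>J$, we obtain for every $\mathbf j$
$$\|\nabla_{\mathbf j}(f_t-\widehat f_t)\|_\infty\le5\iota(8\Gamma^2)^t\,2^{-\beta\max(J,|\mathbf j|)}.$$
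For $\upsilon\in(0,1)$, use $\max(J,|\mathbf j|)\ge(1-\upsilon)J+\upsilon|\mathbf j|$ and sum over $\mathbf j$. Since $\Delta_t\le\|f_t-\widehat f_t\|_\infty$,
$$\Delta_t\le\lambda^t\cdot5\iota\,2^{-\beta(1-\upsilon)J},\qquad\lambda=\frac{8\Gamma^2}{(1-2^{-\beta\upsilon})^2}. \tag{14}$$
For $t>J$ the right side exceeds one, so (14) holds for all $t$.

**Conclusion.** Apply Theorem 1 to (12) or (14), and sum against $\gamma^{n-1}$. The value error is at most $D'H^{K+1}\delta^{\alpha(\lambda,q')-\theta}$, for any fixed $q'\in(q(\mathcal P),1)$. Here $\delta=\widetilde O(N^{-1/2})$ under (F), and $\delta=\widetilde O(N^{-(1-\upsilon)\beta/(2\beta+d)})$ under (H). This proves a polynomial rate. If $q(\mathcal P)=0$, first choose $\upsilon$ small, and then choose $q'$ and $\theta$ small. This gives the stated exponents.

### D.2 Lower Bounds

The coin example in Appendix C covers (F). For (H), we use standard bump constructions (Tsybakov, 2009), with $\gamma$ fixed.

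Partition $[0,1]^d$ into cubes of side $\ell=1/\lceil N^{1/(2\beta+d)}\rceil$. Fix a smooth function $\psi$, supported inside the unit cube, with mean zero and $\max\psi=\|\psi\|_\infty=1$. Let $\psi_i$ be its rescaling to cube $i$, with height $c\ell^\beta$. For small $c$, every signed sum of the $\psi_i$ is bounded by $1/4$ and has Hölder constant at most one. Let two states $+$ and $-$ emit the densities $1\pm(o^{(1)}-1/2)$, where $o^{(1)}$ is the first coordinate.

**If $d=d_A$.** In model $i$, every transition goes to $+$ with probability $1/2+\psi_i(a)$, and to $-$ otherwise. The reward is $o^{(1)}$. The divergence from the experiment without a bump, averaged over $i$, is at most $4c^2HN\ell^{2\beta+d}\le4c^2H$. For small $c$, the argument of Appendix C, Step 3, shows that for some $i$ the returned policy's first action misses cube $i$ with probability at least $1/4$. Each miss costs at least $c\ell^\beta/6$.

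**If $d=d_O$.** For a sign vector $\xi$, put $g_\xi=\sum_i\xi_i\psi_i$. The first transition draws a hidden fair sign $s$, and the observation has density $1+s\,g_\xi(o)$. The second transition enters the state $+$ or $-$ according to $s$. Afterwards, a sink emits uniform observations. Including the initial state, this uses six states.

Take $r(a,o)=1/2+2(a^{(1)}-1/2)(o^{(1)}-1/2)$. Only the second action affects the value. Writing $u(o)=\mathbb E[2a_2^{(1)}-1\mid o_1=o]$ for the returned policy, the suboptimality is
$$\frac\gamma{12}\sum_i\Big(\int|\psi_i|-\xi_i\int\psi_iu\Big).$$
Flipping one sign $\xi_i$ changes the data law by divergence $O(Nc^2\ell^{2\beta+d})=O(c^2)$. For small $c$, the two laws are within TV distance $1/2$. Averaging over $\xi$ therefore gives expected suboptimality at least $\frac\gamma{24}\sum_i\int|\psi_i|$.

In both cases the expected suboptimality is $\Omega(\ell^\beta)=\Omega(N^{-\beta/(2\beta+d)})$. ∎
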